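# FRESHNESS IS LOCAL: A CONTEXT-WISE ORACLE INEQUALITY FOR LINEAR COMPETENCE ROUTING UNDER DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router that chooses among frozen imputers from sparse audits must decide which past audits still describe the present. Standard guarantees settle this globally: a change anywhere makes old evidence stale everywhere. We show that it can be settled context by context. Consider an oracle that picks a window in each round. It pays the leverage of the current context plus the squared drift *along that context alone*, and it does not count the oldest fraction η of its window as coverage. For bounded losses and linear relative competence, with arbitrary adaptive contexts and drift, we construct an exponential-time router that competes with this oracle. For fixed η > 0, its expected total squared excess risk is at most a squared logarithm times the sum of the oracle's cost and K/p, where K is the number of experts and p the audit rate. A reset therefore costs only the coverage it invalidates, which can be a factor of the dimension less than restarting at the true reset times. The inequality fails polynomially at η = 0 and for every power other than the square. If continuous LWE is subexponentially hard, no polynomial-time router attains it in general.

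## 1 INTRODUCTION

The best imputer in a frozen library can change as a stream evolves. The paper that introduced Continual Competence Routing (CCR; Anonymous, 2027) studies how to follow it from occasional reconstruction audits. That paper shows that old audits can cover a context well and still mislead. Its recovery guarantee is for a selector that is told the last reset time and discards everything earlier. It concludes that a router needs evidence relevant to the present decision.

We ask which evidence that is. A failing sensor may change relative competence on a few missingness patterns and leave the others alone. If such events are frequent, the last reset is always recent, although competence at a typical context has been stable for a long time. One would like each context to draw on the whole period during which *its own* competence was stable.

The obstacle is that a linear model covers a context by means of other contexts, and those may have drifted. Let $\sigma$ be an unknown sign. Audit $\mathbf e_1$ many times while the parameter is $\sigma\mathbf e_2$, and then audit $\mathbf e_2$ many times while it is $\sigma\mathbf e_1$. The context $(\mathbf e_1+\mathbf e_2)/2$ is now very well covered, and its competence has been $\sigma/2$ throughout. Yet every audit had mean zero. No estimator can turn local stability and coverage into a guarantee for each round.

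We prove that such a guarantee does hold after squaring and summing over rounds. The proof compresses the drift. A small set of decoders, one for each block of past time, reconstructs current competence from a few hints. The number of hints is governed by the leverage of the contexts that the drift affects.

We make three contributions.

1. **A local oracle inequality.** For bounded losses and linear relative competence, an exponential-time router competes in expected total squared error with the best trimmed window for every context (Theorem 1). No assumption is made on the context law or on the number, size or spacing of changes. On some streams its regret is $\widetilde O(\sqrt T)$, while every router that restarts at the true resets has linear regret (Proposition 3).
2. **Its limits.** The inequality is false without trimming, and false for every power other than two (Theorem 5). Under a lattice assumption it requires superpolynomial time (Theorem 6). For i.i.d. contexts with known covariance and drift fixed in advance, an efficient router meets the untrimmed bound in every round (Proposition 7).
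3. **A version that counts only reversals.** For a finite policy class, and with no linear model, we bound regret by the ages of the comparator's decisions at the contexts encountered (Theorem 4).

## 2 Related Work

**Regression and routing under drift.** Dynamic regret is usually bounded by the number of switches (Herbster and Warmuth, 1998; Hazan and Seshadhri, 2009) or by a path length $P_T$ (Baby and Wang, 2021; Jacobsen and Cutkosky, 2024). For least squares in dimension $d$, representative bounds are $\widetilde O(d)$ per switch and $\widetilde O(d+dT^{1/3}P_T^{2/3})$ (Zhang et al., 2025). Lee and Wong (2026) analyze rolling-window routing from audits under a restricted eigenvalue condition. These bounds charge a change regardless of which contexts it affects. The regret bounds above hold for adversarial labels, whereas our main result concerns conditional means.

**Choosing a window.** Mazzetto and Upfal (2023) and Huang and Wang (2023) adapt one window for the whole model. Gafni et al. (2026) track a scalar mean through multiple changes. For general designs, the bias of windowed ridge regression is not controlled by the drift in the way early bandit analyses assumed (Zhao and Zhang, 2021). The CCR paper accordingly keeps a transported drift term, $x_t^\top G_t^{-1}\sum_sA_sx_sx_s^\top(\theta_s-\theta_t)$. Our bound has no such term.

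**Localized change.** The closest precedents use additional structure. Suk and Kpotufe (2023) count locally experienced reversals in Lipschitz bandits with i.i.d. contexts. Lazzaretto et al. (2026) exploit a stationary component of the parameter. On a graph known in advance, Cesa-Bianchi et al. (2013) bound mistakes by resistance-weighted cuts, and Herbster and Robinson (2019) make the cost of a switch depend on how much of the labeling changes. Effective resistance is a leverage score, so the idea of paying for affected leverage originates there. To our knowledge, no context-wise oracle inequality was known for arbitrary linear designs.

**Tools.** Our decoders combine online leverage sampling (Cohen et al., 2016; Chen et al., 2021) with the merging schedule of exponential histograms (Datar et al., 2002). We aggregate by exponential weights (Cesa-Bianchi and Lugosi, 2006). Sources for the secondary results are given with their statements.

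## 3 Problem and Method

### 3.1 Routing under sparse audits

There are $K\ge2$ experts and $T\ge2$ rounds. In round $t$ the router sees $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and selects $I_t$. The loss vector $L_t\in[0,1]^K$ is then revealed if $A_t=1$.

Let $\mathcal G_t$ contain $x_t$, the entire past, and any hidden state of the stream. The audit $A_t$ is Bernoulli$(p)$, independently of $(\mathcal G_t,I_t,L_t)$. Contexts and loss distributions may depend arbitrarily on the past. Define the contrasts, relative competences and excess risk by

$$y_{m,t}=L_{m,t}-L_{1,t},\qquad f_{m,t}=\mathbb E[y_{m,t}\mid\mathcal G_t],\qquad r_t=f_{I_t,t}-\min_mf_{m,t}.$$

The *regret* is $\mathbb E\sum_tr_t$.

Fix an integer $\Lambda\ge1$. A *reference path* consists of $\mathcal G_t$-measurable vectors $\theta_{m,t}$, for $m\ge2$, with $\|\theta_{m,t}\|\le\Lambda$. Its residuals are $e_{m,t}=f_{m,t}-x_t^\top\theta_{m,t}$. It is *exact* if they vanish. The router does not observe the path. We write $C$ for absolute constants, and $\widetilde O$ hides powers of $\log(d\Lambda T)$.

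### 3.2 The local oracle

Set $\lambda=(\Lambda T)^{-2}$. Coverage by the last $n$ rounds and local drift over the last $h$ rounds are measured by

$$u_t(n)=x_t^\top\Big(\lambda I+\sum_{s=t-n}^{t-1}A_sx_sx_s^\top\Big)^{-1}x_t,\qquad \omega_{m,t}(h)=\max_{t-h\le s,s'\le t}\big|x_t^\top(\theta_{m,s}-\theta_{m,s'})\big|.$$

The leverage $u_t$ is the one used by CCR. Every audit in the window contributes to it, including audits whose own labels have become obsolete. The drift $\omega_{m,t}$ involves only $x_t$.

For a *trim* $\eta\in[0,1/2]$, the oracle's radius and total cost are

$$b_{m,t}^2=\min_{0\le h<t}\Big\{\min\big(1,u_t(\lfloor(1-\eta)h\rfloor)\big)+\omega_{m,t}(h)^2\Big\},\qquad F_\eta=\sum_{m=2}^K\sum_{t=1}^Tb_{m,t}^2. \tag{1}$$

The radius is at most one and is nondecreasing in $\eta$. The minimizing window may vary arbitrarily from round to round.

### 3.3 Multi-scale drift decoders

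Fix $\eta>0$ and one contrast $m$, and drop $m$ from the notation. Let $M=\lceil2/\eta\rceil$.

A *block* is an integer interval $D=(a,c]$ whose length $|D|$ is a power of two dividing $a\ge0$. A singleton is *ripe* at time $t$ if $t\ge c$. A longer block is ripe if $t\ge c+M|D|$. Let $\mathcal P_t$ be the set of maximal ripe blocks. It partitions $\{1,\dots,t\}$.

Each $D\in\mathcal P_t$ carries a vector $v_D$, meant to represent $\theta_c-\theta_a$. At the start of round $t$, the new singleton receives the zero vector. A newly ripe longer block receives the sum of its two children's vectors. Define

$$w_D(t)=t-c+M,\qquad V_D(t)=\lambda MT\,I+\sum_{s=c}^{t-1}A_sw_D(s)x_sx_s^\top,$$

$$V_D^+(t)=V_D(t)+w_D(t)x_tx_t^\top,\qquad \ell_{D,t}=w_D(t)\,x_t^\top V_D^+(t)^{-1}x_t,\qquad \kappa_{D,t}=\min(1,2\ell_{D,t}).$$

Note that $0\le\ell_{D,t}\le1$.

A *code* assigns to every pair $(D,t)$ with $D\in\mathcal P_t$ a coin $U_{D,t}\in[0,1)$ and a hint $Z_{D,t}$ in the grid $T^{-1}\mathbb Z\cap[-2\Lambda,2\Lambda]$. Given a code, block $D$ outputs

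$$g_{D,t}=\begin{cases}Z_{D,t}&\text{if }\kappa_{D,t}=1,\\ x_t^\top v_D&\text{otherwise.}\end{cases}$$

Then, if $A_t=1$ and $U_{D,t}<\kappa_{D,t}$, it updates

$$v_D\leftarrow v_D+\frac{w_D(t)}{\kappa_{D,t}}\,V_D^+(t)^{-1}x_t\,(Z_{D,t}-x_t^\top v_D). \tag{2}$$

Let $g_t=\sum_{D\in\mathcal P_t}g_{D,t}$, and let $\bar g_t$ be its clipping to $[-1,1]$. The decoders read contexts, audit indicators and the code. They never read losses.

### 3.4 Aggregation and routing

Under the prior $\mathsf P$, all coins and hints are independent. Coins are uniform. A hint is zero with probability $1-1/T$, and is otherwise uniform on the $4\Lambda T$ nonzero grid points.

The prediction $\hat f_t$ is the mean of $\bar g_t$ under $\mathsf P$ reweighted by

$$\exp\Big(-\tfrac18\sum_{s<t}A_s(\bar g_s-y_s)^2\Big).$$

Coins matter only through threshold comparisons, so this mean is a finite sum. The *local router* computes $\hat f_{m,t}$ for each $m\ge2$, sets $\hat f_{1,t}=0$, and selects a minimizer. It is deterministic and is tuned only by $T$, $\Lambda$ and $\eta$.

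## 4 Why Freshness Is Local

The results of this section are proved in Appendices A–C.

### 4.1 Local coverage controls total routing error

**Theorem 1 (Local oracle inequality).** *Let $\eta\in(0,1/2]$. For every stream and every reference path, the local router satisfies*

$$\mathbb E\sum_{t=1}^Tr_t^2\;\le\;\frac{C\log^2(\Lambda T)}{\eta^2}\Big(\mathbb EF_\eta+\frac Kp\Big)+4\,\mathbb E\sum_{m,t}e_{m,t}^2. \tag{3}$$

*If $X$ denotes the right side, the regret is at most $\sqrt{TX}$. It is at most $X/\Delta$ if every suboptimal expert always has excess at least $\Delta$.*

The dimension enters only through the realized leverages. Drift that a context does not see adds nothing to that context's radius, even when it corrupts every audit that covers the context.

### 4.2 A reset costs the coverage it invalidates

Suppose an exact path changes only at times $\tau_1<\dots<\tau_S$. Reset $j$ *touches* $x$ if $x^\top(\theta_{m,\tau_j}-\theta_{m,\tau_j-1})\ne0$ for some $m$. Take $\eta=1/2$.

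**Corollary 2 (Price of a reset).**

*(a) Let $k_j$ be the dimension spanned by the contexts $x_t$, $t\ge\tau_j$, that reset $j$ touches. Then*

$$\mathbb E\sum_tr_t^2=\widetilde O\Big(\frac Kp\Big(d+\mathbb E\sum_jk_j\Big)\Big).$$

*(b) Suppose the path is deterministic and each context is drawn from a fixed law, independently of the past. Let $\Sigma=\mathbb E[xx^\top]$ be invertible, with $x^\top\Sigma^{-1}x\le\bar\ell$ almost surely. If reset $j$ touches a random context with probability $\varepsilon_j$, then*

$$\mathbb E\sum_tr_t^2=\widetilde O\Big(\frac{K\bar\ell}p\Big(1+\sum_j\varepsilon_j\Big)\Big).$$

The router is told neither the reset times nor the touched sets. Since $k_j\le d$, part (a) contains the usual cost of $d$ per reset.

Part (b) can be much smaller than part (a). Let the contexts be uniformly random normalized differences of two among $d+1$ channels, and let each reset move one channel. The touched contexts can span all $d$ dimensions, but $\bar\ell\varepsilon_j<2$.

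**Proposition 3 (Restarting at known resets can lose a factor of $d$).** *Let $d,S\ge1$, $0<\Delta\le1/4$ and $T=(S+1)\lfloor d/(16p\Delta^2)\rfloor$. There is a random two-expert stream with an exact path, margin $\Delta$ and $S$ resets at known times, on which:*

- *the local router has regret $\widetilde O((d+S)/(p\Delta))$;*
- *every router that uses only audits made since the last reset has regret at least $\Delta T/4=\Omega(dS/(p\Delta))$.*

*For $d=1$, the lower bound holds for every router.*

With $S=d$ and constant $p$ and $\Delta$, the two regrets are $\widetilde O(\sqrt T)$ and $\Omega(T)$. The case $d=1$ shows that, for two experts and fixed $\eta$, the bounds of Theorem 1 are worst-case optimal up to logarithms.

### 4.3 Counting only reversals

The CCR benchmark separates changes that reverse the expert ordering from changes that preserve it. This distinction also localizes, at a square-root rate.

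Let $\Pi$ be a finite class of maps from contexts to experts, and let $\pi_t\in\Pi$ be $\mathcal G_t$-measurable. The *age* $n_t$ is the largest $n\le t$ such that $\pi_s(x_t)=\pi_t(x_t)$ for all $t-n<s\le t$. Put $H=\sum_t1/n_t$.

**Theorem 4 (Local reversals).** *A randomized router, running in time polynomial in $|\Pi|$, $K$ and $T$, satisfies for every stream and every such sequence*

$$\mathbb E\sum_t\big(f_{I_t,t}-f_{\pi_t(x_t),t}\big)\le\frac1p+C\sqrt{\frac{T\,\mathbb E[H]\,\log T\,\log(|\Pi|T)}p}.$$

If $\pi_t$ is the map of current winners, the left side is the regret, and drift that preserves the winners does not increase $H$. With $S$ policy switches, $H\le(S+1)(1+\log T)$.

For i.i.d. contexts and a deterministic sequence, the same count can be made separately at each context. In expectation it replaces $S$ by $\sum_t\Pr_x[\pi_t(x)\ne\pi_{t-1}(x)]$. This is the square-root dependence on disagreement that Helmbold and Long (1994) found for noiseless labels. Our proof uses a multi-scale expansion of the comparator, as in Zhang et al. (2023), and the constraint reduction of Cutkosky and Orabona (2018).

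## 5 Limits of Local Freshness

The results of this section are proved in Appendices D and E. The negative results use $K=2$, $p=1$ and exact paths.

### 5.1 The trim and the square are both necessary

**Theorem 5 (Sharpness).** *Each statement holds for arbitrarily large $T$, on a random stream that does not react to the router, with $d\le T$ and $\Lambda\le2T$.*

*(a) There is a noiseless stream with $F_0\le5T^{2/3}$ on which every router has $\mathbb E\sum_tr_t^2\ge T/5$.*

*(b) For each $q>0$ with $q\ne2$, there are a constant $c_q>0$ and a stream on which, for every router and every $\eta\in[0,1/2]$,*

$$\mathbb E\sum_tr_t^q\ge T^{c_q}\Big(1+\mathbb E\sum_tb_{2,t}^q\Big).$$

Thus, for fixed $\eta\le1/2$, the oracle can be matched in summed $q$-th powers up to polylogarithmic factors exactly when $q=2$ and $\eta>0$. Part (a) works by giving many contexts slightly different stable periods. A few late audits then appear to cover all of them.

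### 5.2 Computation

We use the following subexponential form of the continuous LWE assumption. Bruna et al. (2021) support the hardness of this problem by a quantum reduction from worst-case lattice problems.

**Assumption CLWE.** Let $w$ be a uniform unit vector in $\mathbb R^n$. A sample is $(a,\;2\sqrt n\,w^\top a+\nu\bmod1)$, with independent $a\sim N(0,I_n)$ and $\nu\sim N(0,n^{-2})$. In a null sample, the second entry is uniform and independent of $a$. For some $\beta>1/2$, no algorithm running in time $\exp(n^\beta)$ distinguishes the two sources with constant advantage for all large $n$.

**Theorem 6 (Conditional hardness).** *Under Assumption CLWE, there is no constant $c$ and no router running in time polynomial in $d,\Lambda,T$ that satisfies*

$$\mathbb E\sum_tr_t^2\le\log^c(d\Lambda T)\,(1+\mathbb EF_{1/2})$$

*on all two-expert, fully audited streams with exact paths.*

The reduction adapts the periodic-neuron argument of Song et al. (2021). Its drift depends on the realized contexts. When the two are independent, the pseudo-labels of Neu and Olkhovskaya (2020) can be combined with interval intersection (Goldenshluger and Nemirovski, 1997).

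**Proposition 7 (Independent contexts).** *Suppose the path is deterministic and exact, and each context is drawn from a fixed law, independently of the past. Suppose $p$ and $\Sigma=\mathbb E[xx^\top]\succeq(\lambda/p)I$ are known. Then a polynomial-time router satisfies, for every $t$ and with $\eta=0$,*

$$\mathbb Er_t^2\le C\log(KT)\,\mathbb E\max_mb_{m,t}^2+1/T.$$

## 6 Discussion and Limitations

**What leverage can tell a router.** A small leverage does not certify an individual decision, even when competence at that context has never changed. Theorem 1 identifies what leverage does control: measured over locally stable windows, it bounds the total squared error of a suitable router.

**Scope.** The local router establishes what is statistically possible. It is not a practical procedure, and we report no experiments. Our bounds hold in expectation, for bounded losses and a very small ridge parameter, and (3) sums over the experts. A change that substantially affects almost every context gains nothing from localization. We have not optimized the powers of $\eta$ and of the logarithms.

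The results concern audit competence. Under the calibration condition of the CCR paper, the evaluation excess is larger by at most $2\delta_{\rm audit}$ per round.

## 7 Conclusion

Under linear relative competence, the useful age of an audit depends on the context for which it is used. Up to logarithms, one router matches in total squared error an oracle that chooses a trimmed window for each context. A router can therefore do much better than restarting at the true resets. It remains open which dependent context processes permit this in polynomial time.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Tracking the best imputer under drift: Continual competence routing for non-stationary time series. Submitted to *ICLR*, 2027.

D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. *COLT*, 2021.

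J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Random spanning trees and the prediction of weighted graphs. *JMLR*, 2013.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Y. Chen, H. Luo, T. Ma, and C. Zhang. Active online learning with hidden shifting domains. *AISTATS*, 2021.

M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 2002.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

T. Gafni, G. Iyengar, and A. Zeevi. The cost of learning under multiple change points. arXiv:2602.11406, 2026.

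A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 1997.

E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.

D. P. Helmbold and P. M. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 1994.

M. Herbster and J. Robinson. Online prediction of switching graph labelings with cluster specialists. *NeurIPS*, 2019.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

C. Huang and K. Wang. A stability principle for learning under non-stationarity. arXiv preprint, 2023.

A. Jacobsen and A. Cutkosky. Online linear regression in dynamic environments via discounting. *ICML*, 2024.

M. Lazzaretto, J. Peters, and N. Pfister. Invariance-based dynamic regret minimization. arXiv:2603.03843, 2026.

C. H. Lee and P. Wong. Drift-aware LLM routing with sparse contexts and shared budgets. arXiv:2609.00662, 2026.

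A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.

G. Neu and J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.

M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

J. Suk and S. Kpotufe. Tracking most significant shifts in nonparametric contextual bandits. *NeurIPS*, 2023.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Y.-J. Zhang, P. Zhao, and M. Sugiyama. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. *ICML*, 2025.

Z. Zhang, A. Cutkosky, and I. Paschalidis. Unconstrained dynamic regret via sparse coding. *NeurIPS*, 2023.

P. Zhao and L. Zhang. Non-stationary linear bandits revisited. arXiv preprint, 2021.

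## A Proof of the Local Oracle Inequality

### A.1 Block structure

**Lemma 8.** *The set $\mathcal P_t$ partitions $\{1,\dots,t\}$. It arises from $\mathcal P_{t-1}$ by adding $\{t\}$ and merging some pairs of siblings. Every $D\in\mathcal P_t$ satisfies*

$$M|D|\le w_D(t)\le4M|D|,$$

*and $|\mathcal P_t|\le R:=3M(1+\log_2T)$.*

*Proof.* Blocks are nested or disjoint, and the ripe singletons are exactly $\{1\},\dots,\{t\}$. Children ripen strictly before their parent. These facts give the first two claims.

The lower bound on $w_D(t)$ follows from ripeness. The parent of $D=(a,c]$ ends by time $c+|D|$ and is not ripe, so

$$t-c<(2M+1)|D|\le3M|D|.$$

This gives the upper bound. It also leaves at most $3M$ blocks of each length. □

### A.2 A short code for the drift

Fix one contrast and a realization of the whole stream, including audits and reference path. Set $\theta_0=0$. For $D=(a,c]$ let $\delta_D=\theta_c-\theta_a$, so that

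$$\sum_{D\in\mathcal P_t}\delta_D=\theta_t. \tag{4}$$

Let $h_t$ be the smallest minimizer in (1). Call $D\in\mathcal P_t$ *recent* if $a\ge t-h_t$, and *old* otherwise. The intended hint $z_{D,t}$ is zero for a recent block. For an old block it is a grid point nearest to $x_t^\top\delta_D$.

Put $\xi_{D,t}=z_{D,t}-x_t^\top\delta_D$. For a recent block, $|\xi_{D,t}|\le\omega_t(h_t)$. For an old block, $|\xi_{D,t}|\le1/T$. Hence

$$\xi_{D,t}^2\le b_t^2+T^{-2}. \tag{5}$$

**Lemma 9 (Old blocks rarely need hints).** *If $D$ is old at time $t$, then $\kappa_{D,t}\le4b_t^2/\eta$.*

*Proof.* Write $n=t-c$ and $h'=\lfloor(1-\eta)h_t\rfloor$. If $D$ is a singleton, then $h_t\le n$. Otherwise ripeness gives $|D|\le n/M$, so

$$h_t<t-a=n+|D|\le(1+\eta/2)n.$$

In both cases $h'\le(1-\eta/2)n$.

Every $s\in[t-h',t-1]$ therefore has $s-c\ge\eta n/2$. It follows that $w_D(s)\ge(\eta/2)w_D(t)$. Also $MT\ge n+M=w_D(t)$. Thus

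$$V_D(t)\succeq\frac\eta2\,w_D(t)\Big(\lambda I+\sum_{s=t-h'}^{t-1}A_sx_sx_s^\top\Big).$$

So $\ell_{D,t}\le(2/\eta)u_t(h')$, and $\kappa_{D,t}\le(4/\eta)\min(1,u_t(h'))\le4b_t^2/\eta$. □

Let $\mathsf Q$ be the law of the code that has independent uniform coins and hints

$$Z_{D,t}=A_t\,\mathbf 1\{U_{D,t}<\kappa_{D,t}\}\,z_{D,t}.$$

**Lemma 10 (Compression).** *With $B=\sum_tA_tb_t^2$,*

$$\mathrm{KL}(\mathsf Q\|\mathsf P)\le2R+\frac{4RB}\eta\log(4\Lambda T^2),\qquad \mathbb E_{\mathsf Q}\sum_tA_t(g_t-x_t^\top\theta_t)^2\le34R^2(1+B).$$

*Proof.* The coins have the same law under $\mathsf P$ and $\mathsf Q$, and they determine the hints under $\mathsf Q$. The divergence is therefore $\mathbb E_{\mathsf Q}\sum_{D,t}\log(1/\mathsf P(Z_{D,t}))$. There are at most $RT$ hints. A zero costs $-\log(1-1/T)\le2/T$, and a nonzero hint costs $\log(4\Lambda T^2)$. By Lemma 9, the expected number of nonzero hints is at most $4RB/\eta$. This proves the first bound.

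For the second, follow the nonnegative potential

$$\Psi=\sum_D\frac{\Phi_D}{M|D|},\qquad \Phi_D=(v_D-\delta_D)^\top V_D\,(v_D-\delta_D),$$

where the sum is over the current blocks. It starts at zero and changes in three ways.

*Birth.* The singleton $\{t\}$ adds $\lambda T\|\theta_t-\theta_{t-1}\|^2\le4/T$. All births together add at most $4$.

*Merge.* Let $D$ have left child $D_1$ and right child $D_2$. Then

$$V_D(t)=V_{D_2}(t)\preceq V_{D_1}(t),\qquad v_D-\delta_D=(v_{D_1}-\delta_{D_1})+(v_{D_2}-\delta_{D_2}).$$

Hence $\Phi_D\le2\Phi_{D_1}+2\Phi_{D_2}$. The length doubles, so $\Psi$ does not increase.

*Audit.* Let $A_t=1$, fix $D$, condition on the coins of earlier rounds, and drop subscripts. If $x=0$, then $z=g=\xi=0$ and nothing changes. Otherwise put $\zeta=x^\top(v-\delta)$, so that $z-x^\top v=\xi-\zeta$.

Replacing $V$ by $V^+$ adds $w\zeta^2$ to $\Phi$. The update (2) then occurs with probability $\kappa$. Expanding the square,

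$$\mathbb E\Phi^{\rm new}-\Phi=w\Big[\zeta^2+2\zeta(\xi-\zeta)+\frac\ell\kappa(\xi-\zeta)^2\Big]=w\Big[\xi^2-\Big(1-\frac\ell\kappa\Big)(z-x^\top v)^2\Big].$$

If $\kappa<1$, then $\ell/\kappa=1/2$ and $g=x^\top v$. If $\kappa=1$, then $\ell\le1$ and $g=z$. In either case the change is at most $w[\xi^2-\frac12(z-g)^2]$. By Lemma 8, this block's expected contribution to the change in $\Psi$ is at most $4\xi^2-\frac12(z-g)^2$.

Summing all changes and using $\Psi\ge0$ gives

$$\mathbb E_{\mathsf Q}\sum_{t,D}A_t(z_{D,t}-g_{D,t})^2\le8+8\sum_{t,D}A_t\xi_{D,t}^2.$$

By (5), $\sum_{t,D}A_t\xi_{D,t}^2\le R(1+B)$. By (4) and Cauchy–Schwarz,

$$(g_t-x_t^\top\theta_t)^2\le2R\sum_{D\in\mathcal P_t}\big[(g_{D,t}-z_{D,t})^2+\xi_{D,t}^2\big].$$

The total is therefore at most $2R\,[8+9R(1+B)]\le34R^2(1+B)$. □

The linearly growing weights $w_D$ are what permit the normalization by $|D|$. With constant weights, the same argument would lose a factor of two at every level of merging.

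### A.3 From codes to routing

*Proof of Theorem 1.* For $y\in[-1,1]$, the map $z\mapsto\exp(-(z-y)^2/8)$ is concave on $[-1,1]$. Jensen's inequality and telescoping give the first inequality below. The variational formula for relative entropy gives the second:

$$\sum_tA_t(\hat f_t-y_t)^2\le-8\log\mathbb E_{\mathsf P}\,e^{-\frac18\sum_tA_t(\bar g_t-y_t)^2}\le\mathbb E_{\mathsf Q}\sum_tA_t(\bar g_t-y_t)^2+8\,\mathrm{KL}(\mathsf Q\|\mathsf P).$$

This holds for every realization, so $\mathsf Q$ may depend on the stream.

Realize $\mathsf Q$ with coins $U$ independent of the stream. The quantities $h_t$, $z_{D,t}$ and $\kappa_{D,t}$ are $\mathcal G_t$-measurable. On $\{A_t=1\}$, therefore, $\bar g_t$ agrees with a variable that is measurable with respect to $\mathcal G_t$ and $U$. Conditionally on these, $A_t(y_t-f_t)$ has mean zero. Taking expectations cancels the noise terms and leaves

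$$\mathbb E\sum_tA_t(\hat f_t-f_t)^2\le\mathbb E\sum_tA_t(\bar g_t-f_t)^2+8\,\mathbb E\,\mathrm{KL}(\mathsf Q\|\mathsf P).$$

Since $|f_t|\le1$, we have $(\bar g_t-f_t)^2\le2(g_t-x_t^\top\theta_t)^2+2e_t^2$. Apply Lemma 10 with $R\le C\eta^{-1}\log T$. As $\hat f_t$, $f_t$, $b_t$ and $e_t$ are $\mathcal G_t$-measurable, each remaining $A_t$ may be replaced by $p$. We obtain

$$\mathbb E\sum_t(\hat f_t-f_t)^2\le\frac{C\log^2(\Lambda T)}{\eta^2}\Big(\frac1p+\mathbb E\sum_tb_t^2\Big)+2\,\mathbb E\sum_te_t^2.$$

If $I_t$ is not optimal, then $r_t$ is at most the sum of the absolute prediction errors of $I_t$ and of an optimal expert. So $r_t^2\le2\sum_m(\hat f_{m,t}-f_{m,t})^2$, and (3) follows. The two regret bounds follow from Cauchy–Schwarz and from $r_t\le r_t^2/\Delta$. □

## B The Price of a Reset

*Proof of Corollary 2.* (a) We use the elliptical potential lemma (Abbasi-Yadkori et al., 2011). For at most $T$ vectors of norm at most one in a $k$-dimensional subspace, it states that

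$$\sum_i\min\Big(1,\;x_i^\top\Big(\lambda I+\sum_{j<i}x_jx_j^\top\Big)^{-1}x_i\Big)\le2k\log(1+T/\lambda).$$

Set $\tau_0=1$ and $k_0=d$. Assign round $t$ to the last reset $j$ with $\tau_j\le t$ that touches $x_t$, or to $j=0$ if there is none. Choose $h=t-\tau_j$, so that $\omega_{m,t}(h)=0$.

Group the rounds assigned to $j$ by the value of $i$ with $2^i\le h<2^{i+1}$. The coverage window starts at $\tau_j+\lceil h/2\rceil\le\tau_j+2^i$, so it contains all earlier rounds of the group. By the lemma, each group contributes at most $2k_j\log(1+T/\lambda)$ to $\sum_tA_tb_{m,t}^2$. A round with $h=0$ contributes at most $1\le k_j$. Hence

$$p\,\mathbb EF_{1/2}=\widetilde O\Big(K\Big(d+\mathbb E\sum_jk_j\Big)\Big),$$

and Theorem 1 applies.

(b) By the matrix Chernoff bound (Tropp, 2012), the audited Gram matrix of $n$ given rounds dominates $pn\Sigma/2$ except with probability $d\exp(-pn/(8\bar\ell))$. This probability is at most $1/T$ once $n\ge8\bar\ell\log(dT)/p$. Using the trivial bound for smaller $n$, we get for all $0\le n<t$

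$$\mathbb E[\min(1,u_t(n))\mid x_t]\le\frac{C\bar\ell\log(dT)}{p(n+1)}.$$

Let $h_t(x)$ be the window that part (a) would choose for context $x$ at time $t$. If $S(x)$ resets touch $x$, then

$$\sum_t\frac1{h_t(x)+1}\le(1+S(x))(1+\log T).$$

Integrate over $x$, use $\mathbb ES(x)=\sum_j\varepsilon_j$, and apply Theorem 1. □

In all lower bounds, a contrast $y\in[-1,1]$ is realized by the losses $((1-y)/2,(1+y)/2)$. We also use a standard two-point bound. The divergence between $\pm1$-valued variables with means $\Delta$ and $-\Delta$ is at most $4\Delta^2$ when $\Delta\le1/2$. If two equally likely hypotheses have total divergence at most $1/4$, then by Pinsker's inequality every test errs with probability at least $1/4$.

*Proof of Proposition 3.* Draw contexts uniformly from $\mathbf e_1,\dots,\mathbf e_d$, and use $\pm1$-valued contrasts with mean $x_t^\top\theta_t$. Start with $\theta$ uniform on $\{\pm\Delta\}^d$. After every $n=\lfloor d/(16p\Delta^2)\rfloor$ rounds, redraw one uniformly chosen coordinate. Then $k_j\le1$, and Corollary 2(a) with $\Lambda=\lceil\sqrt d\rceil$ gives the upper bound.

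Condition on $x_t=\mathbf e_i$ and on the other coordinates of $\theta_t$. The sign of coordinate $i$ is uniform. Under its two values, the data of the current segment have divergence at most $4\Delta^2np/d\le1/4$. Hence $\mathbb Er_t\ge\Delta/4$. When $d=1$, the earlier segments are independent of the current sign, so the argument covers every router. □

## C Local Reversals

*Proof of Theorem 4.* For $1\le s\le T$, let $\nu(s)$ be the largest power of two dividing $s$. Put $s^-=s-\nu(s)$ and $B_s=[s,s+\nu(s))\cap[1,T]$.

Write $\chi_t(\pi)\in\mathbb R^K$ for the indicator vector of $\pi(x_t)$. Add a symbol $\pi_0$ with $\chi_t(\pi_0)=0$. The indices $s$ with $t\in B_s$ are the positive terms of $t,t^-,t^{--},\dots$. Therefore

$$\chi_t(\pi_t)=\sum_{s:\,t\in B_s}\big(\chi_t(\pi_s)-\chi_t(\pi_{s^-})\big). \tag{6}$$

*The router.* Let $J=\lceil\log_2T\rceil+3$. Create a bettor for each tuple $(s,\pi,\pi',\gamma)$ with $\pi\in\Pi$, $\pi'\in\Pi\cup\{\pi_0\}$ and $\gamma\in\{2^{-3},\dots,2^{-J}\}$. If there are $N$ bettors, each starts with wealth $W=1/N$. A bettor's direction is $a_t=\chi_t(\pi)-\chi_t(\pi')$ for $t\in B_s$, and zero otherwise.

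Let $z_t$ be the sum of $\gamma Wa_t$ over all bettors. The router samples $I_t$ from a point $\bar z_t$ of the simplex nearest to $z_t$ in $\ell_1$. Let $\phi_t(z)$ be $L_t^\top z$ plus the $\ell_1$ distance from $z$ to the simplex. Let $\psi_t$ be $A_t$ times a subgradient of $\phi_t$ at $z_t$, so that $\|\psi_t\|_\infty\le2$. Each wealth is multiplied by $1-\gamma\psi_t^\top a_t\in[1/2,3/2]$.

*Analysis.* We have $L_t^\top\bar z_t\le\phi_t(z_t)$, and $\phi_t$ is convex. Hence

$$A_tL_t^\top(\bar z_t-\chi_t(\pi_t))\le\psi_t^\top(z_t-\chi_t(\pi_t)).$$

Moreover, $\sum_t\psi_t^\top z_t$ equals one minus the total final wealth.

For each $s$, consider a bettor $(s,\pi_s,\pi_{s^-},\gamma)$. Let $W_s$ be its final wealth, let $G_s=-\sum_t\psi_t^\top a_t$, and let $M_s$ count its audited rounds with $a_t\ne0$. By (6),

$$\sum_tA_tL_t^\top(\bar z_t-\chi_t(\pi_t))\le1+\sum_s(G_s-W_s).$$

Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we have $W_s\ge N^{-1}\exp(\gamma G_s-16\gamma^2M_s)$. Put $\iota=\log(2^JN)\le C\log(|\Pi|T)$. Maximizing over $G_s$ gives

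$$G_s-W_s\le16\gamma M_s+\iota/\gamma.$$

If $M_s>4\iota$, choose a grid value $\gamma\in[\gamma^*/2,\gamma^*]$, where $\gamma^*=\sqrt{\iota/(16M_s)}$. Otherwise use $G_s\le4M_s$. In both cases $G_s-W_s\le12\sqrt{\iota M_s}$.

If this bettor has $a_t\ne0$, then $n_t\le t-s^-<2\nu(s)$. For fixed $t$, the relevant values of $\nu(s)$ are distinct powers of two. Thus $\sum_sM_s/\nu(s)\le4\sum_tA_t/n_t$. Also $\sum_s\nu(s)\le T(1+\log_2T)$. By Cauchy–Schwarz,

$$\sum_s\sqrt{M_s}\le2\sqrt{T(1+\log_2T)\sum_tA_t/n_t}.$$

Take expectations, apply Jensen's inequality, and divide by $p$. □

## D Sharpness

We use the following fact. If $x_t=\sum_s\alpha_sx_s$ over audited rounds of a window, then the leverage of $x_t$ in that window is at most $\sum_s\alpha_s^2$. All signs $\sigma$ below are independent and uniform.

*Proof of Theorem 5(a).* Let $k\ge10$ and $d=3k^2$, and let $y_t=x_t^\top\theta_t$. Open by presenting the standard basis with $\theta=0$. This costs the oracle at most $3k^2$. Then run $k$ epochs.

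In each epoch, choose orthonormal vectors $a_{i,l}$ and $c_l$, for $1\le i,l\le k$, orthogonal to all earlier values of $\theta$. Each epoch uses $k+1$ values, so the earlier ones span fewer than $k^2$ dimensions and the choice is possible. Next draw new signs $\sigma_{i,l}$, set $\sigma_{k+1,l}=0$, and define

$$\theta^{(i)}=k^2\Big[\sum_l\sigma_{i,l}\,c_l+\sum_{j<i}\sum_l(\sigma_{j,l}-\sigma_{i,l})\,a_{j,l}\Big],\qquad 1\le i\le k+1.$$

The epoch has $k+1$ stages, and stage $i$ uses $\theta^{(i)}$.

- Stage $i\le k$ presents $a_{i,1}/k,\dots,a_{i,k}/k$.
- Stage $k+1$ presents $c_1,\dots,c_k$, followed by the $k^2$ *probes* $(a_{i,l}+c_l)/k^2$.

Thus $T=2k^3+4k^2$, and we may take $\Lambda=3k^3$.

The oracle's costs are as follows.

- The context $a_{i,l}/k$ has had value zero throughout the past. The full window includes the opening, so it costs at most $k^{-2}$.
- Each $c_l$ costs at most one.
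- Probe $(i,l)$ has value $\sigma_{i,l}$ under every $\theta^{(i')}$ with $i'\ge i$. The window that begins with stage $i$ has no local drift and contains both $a_{i,l}/k$ and $c_l$. The probe costs at most $k^{-2}+k^{-4}$.

Each epoch therefore costs at most $k+3$, and $F_0\le5k^2\le5T^{2/3}$.

All contrasts other than the probes are zero. The contexts of an epoch do not depend on its signs. So each $\sigma_{i,l}$ is independent of everything the router has seen when it routes that probe. Hence $\mathbb E\sum_tr_t^2=k^3/2\ge T/5$. □

*Proof of Theorem 5(b).* By monotonicity it suffices to take $\eta=1/2$. Zero contexts have radius zero.

*The case $q<2$.* Let $d=2$, $T=2n+3$ and $\Lambda=n$. Present $n+1$ zero contexts, then $\mathbf e_1$, then $\mathbf e_2$, and then $n$ probes $(\mathbf e_1+\mathbf e_2)/n$. The parameter is $\sigma(\sqrt n/4)\mathbf e_2$ through round $n+2$ and $\sigma(\sqrt n/4)\mathbf e_1$ afterwards. Contrasts are $\pm1$-valued.

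The value of a probe is $\sigma/(4\sqrt n)$ at all times. With $h=t-1$, its coverage window contains rounds $n+2$ and $n+3$, so $b_t^2\le2/n^2$. Hence $\sum_tb_t^q\le2+2n^{1-q}$.

Only the probes carry information about $\sigma$, and their total divergence is at most $1/4$. So

$$\mathbb E\sum_tr_t^q\ge\frac n4\,(4\sqrt n)^{-q}.$$

The required ratio is $\Omega(n^{\min(q/2,\,1-q/2)})$.

*The case $q>2$.* Let $d=2n$, $T=n(4n+1)$ and $\Lambda=1$, with noiseless contrasts. Define $\gamma$ and $\alpha_1,\dots,\alpha_n>0$ by

$$(1+\gamma)^n=T^2\sqrt n,\qquad \alpha_i^2=\lambda\gamma(1+\gamma)^{i-1}.$$

Then $\gamma=O(\log n/n)$, and $\alpha_i\le1$ for large $n$. Moreover,

$$\lambda+\sum_{j<i}\alpha_j^2=\alpha_i^2/\gamma,\qquad \lambda+\sum_{j\le n}\alpha_j^2=\sqrt n.$$

Run $n$ epochs, each with its own two coordinates $\mathbf e,\mathbf e'$ and its own sign $\sigma$.

- With parameter $\sigma\mathbf e'$, present $2n$ zero contexts and then the ramp $\alpha_1\mathbf e,\dots,\alpha_n\mathbf e$.
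- With parameter $\sigma\mathbf e$, present the ramp $\alpha_1\mathbf e',\dots,\alpha_n\mathbf e'$ and then one probe $(\mathbf e+\mathbf e')/2$.

For the $i$th round of a ramp, take $h=i-1$. There is no drift in this window. The $\alpha_j$ increase, so the ridge term and the last $\lfloor h/2\rfloor$ terms retain at least a third of $\lambda+\sum_{j<i}\alpha_j^2$. (For $h=1$ this uses $\gamma\le2$.) Hence $b_t^2\le3\gamma$.

For the probe, take $h=4n$. Its value is $\sigma/2$ throughout the epoch, and both ramps cover it. So $b_t^2\le n^{-1/2}$. Altogether,

$$\sum_tb_t^q\le n\big(2n(3\gamma)^{q/2}+n^{-q/4}\big)\le n^{1-c}$$

for some $c\in(0,1)$ and all large $n$. Every contrast that precedes the probe in its epoch is zero. Therefore $\mathbb E\sum_tr_t^q=2^{-q-1}n$. □

## E Computation

*Proof of Theorem 6.* Suppose such a router exists. Fix $0<\alpha<\min(1/2,\beta-1/2)$, and put

$$\rho=n^\alpha,\qquad \Gamma=4\pi\sqrt n,\qquad N=\lceil6\Gamma\rho\rceil.$$

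Discard samples with $\|a\|>n$, an event of probability $o(1)$. Convert each remaining sample $(a_t,z_t)$ into

$$x_t=(N+1)^{-1/2}\big((a_t/n)^{\otimes j}\big)_{j=0}^N,\qquad y_t=\cos(2\pi z_t).$$

Here $d=\sum_{j\le N}n^j$. Set $T=d^2$ and $\Lambda=\lceil(N+1)(n\Gamma)^N\rceil$. Then $\log(d\Lambda T)=O(n^{1/2+\alpha}\log n)$. For large $n$, the conversion and the router together run within time $\exp(n^\beta)$.

Consider CLWE samples, condition on $w$, and write $\zeta_t=w^\top a_t$. Then $f_t=\mu\cos(\Gamma\zeta_t)$, where $\mu=\exp(-2\pi^2/n^2)$. Let $P$ be the Taylor polynomial of $\cos(\Gamma\zeta)$ of degree $N-1$. By Taylor's theorem,

$$\cos(\Gamma\zeta_t)=P(\zeta_t)+c_t\zeta_t^N,\qquad |c_t|\le\Gamma^N/N!.$$

The polynomial $a\mapsto\mu\,[P(w^\top a)+c_t(w^\top a)^N]$ is linear in the features. Its coefficient vector $\theta_t$ is $\mathcal G_t$-measurable and has norm at most $\Lambda$. This is an exact path.

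Only $c_t$ varies with time. So whenever $|\zeta_t|\le\rho$,

$$\omega_t(t-1)\le2(\Gamma\rho)^N/N!\le2^{1-N}.$$

The event $|\zeta_t|>\rho$ has probability at most $4\exp(-\rho^2/2)$, and on it $b_t\le1$. With $h=t-1$, the clipped leverages sum to $\widetilde O(d)$, as in Corollary 2(a). Hence

$$\mathbb EF_{1/2}/T\le\widetilde O(1/d)+4^{1-N}+4\exp(-\rho^2/2).$$

This decays faster than any power of $n$, while $\log(d\Lambda T)\le n$. The assumed guarantee gives $\mathbb E\sum_tr_t^2=o(T)$, and therefore $\mathbb E\sum_tr_t=o(T)$.

Let $s_t=1$ if $I_t=1$, and $s_t=-1$ otherwise. Then $s_tf_t=|f_t|-2r_t$. Also

$$\mathbb E|f_t|\ge\mu\,\mathbb E\cos^2(\Gamma\zeta_t)\ge1/2-o(1).$$

So $Y=T^{-1}\sum_ts_ty_t$ has mean at least $1/3$ for large $n$. Since $Y\le1$, it follows that $\Pr(Y\ge1/6)\ge1/5$.

For null samples, the terms $s_ty_t$ are bounded martingale differences, and $\Pr(Y\ge1/6)\le36/T$. This contradicts the assumption. □

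*Proof of Proposition 7.* Condition on $x_t=x\ne0$ and fix a contrast. Put $v=x^\top\Sigma^{-1}x/p$ and $\iota=\log(2KT^2)$. Given the past before round $s$, the pseudo-label

$$(A_s/p)\,x^\top\Sigma^{-1}x_s\,y_s$$

has mean $x^\top\theta_s$ and second moment at most $v$.

For $1\le h<t$, clip the last $h$ pseudo-labels at $\pm\sqrt{vh/\iota}$ and let $\hat m_h$ be their average. Clipping changes each mean by at most $\sqrt{v\iota/h}$. By Freedman's inequality (Freedman, 1975), the centered sum has absolute value at most $\sqrt{2vh\iota}+\frac43\sqrt{vh\iota}$, except with probability $2e^{-\iota}$. Thus with probability at least $1-1/T$, for all windows and contrasts,

$$|\hat m_h-f_t|\le c_h+\omega_t(h),\qquad c_h=4\sqrt{v\iota/h}.$$

Take the largest $h$ for which the intervals $[\hat m_j-2c_j,\hat m_j+2c_j]$, $j\le h$, have a common point. Predict such a point, clipped at $\pm\min(1,\Lambda\|x\|)$. Predict zero if $t=1$ or $x=0$. Route greedily.

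Let $h^*$ be the largest $h$ with $\omega_t(h)\le c_h$. All intervals up to $h^*$ contain $f_t$, so the error is at most $4c_{h^*}$. By monotonicity of $c_h$ and $\omega_t(h)$, this is at most $4\sqrt2\,\min_h(c_h+\omega_t(h))$. If there is no such $h^*$, the error is at most $3c_1+\omega_t(1)\le4\min_{h\ge1}\omega_t(h)$. Clipping also bounds the squared error by $4\min(1,u_t(0))$. The squared error is therefore at most $C\iota\,\varrho$, where

$$\varrho=\min\Big\{1,\;u_t(0),\;\min_{1\le h<t}\big(v/h+\omega_t(h)^2\big)\Big\}.$$

It remains to compare $\varrho$ with $b_t^2$. Let $w=\Sigma^{-1}x$ and $\ell=w^\top x$. The variables $A_s(w^\top x_s)^2$ are i.i.d. with mean $p\ell$. By the maximal inequality for averages, with probability at least $1/2$ all their trailing averages are at most $2p\ell$. Also $\lambda\|w\|^2\le p\ell$. On this event, Cauchy–Schwarz gives for every $h\ge1$

$$u_t(h)\ge\frac{\ell^2}{p\ell+2p\ell h}\ge\frac v{3h}.$$

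So $\mathbb E[b_t^2\mid x_t=x]\ge\varrho/6$ for each contrast. Finally, $r_t$ is at most twice the largest prediction error, and $r_t\le1$ on the failure event. □
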